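# Unavoidable Obstacles in Variational Obstacle Avoidance with Applications to Rigid Body Maneuvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the variational obstacle avoidance problem on a complete Riemannian manifold when the artificial potential separates the endpoints, so that the obstacle must be crossed. As the height $\tau$ of the potential grows, the minimal action lies between multiples of $\tau^{2/3}$ and $\tau^{3/4}$. We show that every exponent in this range occurs, and we relate the exponent to the geodesic flow. It is always $3/4$ on compact symmetric spaces. On closed negatively curved manifolds it is $2/3$ if both sides of the obstacle contain a complete geodesic and $3/4$ otherwise, and in the first case we compute the sharp constant. A wall in a Heisenberg nilmanifold has exponent $5/7$. For a rigid body that must sweep a sensor through a forbidden belt, the smaller exponent is obtained exactly when the tennis racket effect can be used.

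## 1 Introduction

Riemannian cubics, the critical points of the total squared covariant acceleration, are a standard tool for planning the motion of mechanical systems [6, 17]. Obstacles are commonly handled by adding to the action an artificial potential $\tau V$, where $V$ is supported near the obstacle and the height $\tau$ is large. Necessary conditions for this problem were derived in [4], and local minimality was studied in [8]. Goodman and Colombo [10, 11] proved that minimizers exist, and that they keep a prescribed distance from the obstacle for a sufficiently high potential, provided that some admissible curve keeps a larger distance. Recent work of Goodman [9] treats the large-penalty limit of a related first-order problem, again with guarantees in the feasible case.

In [10] the method is used to steer a hybrid system around its guards, and feasibility is taken as a standing assumption. Guards have codimension one, however, and a guard thickened by the sensing radius may disconnect the configuration space. This leads to the question of the present paper: *if the obstacle cannot be avoided, what does it cost to cross it, and how do minimizers cross?*

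Since the potential is integrated in time, a fast crossing is cheap. This effect is known in robotics, where it motivates penalties weighted by arclength [19]. The difficulty is to gain speed without touching the obstacle. The closest quantitative results known to us are the safety estimate of [10, 11], whose proof gives a lower bound of order $\tau^{2/3}$, and the theorem of Fonseca and Mantegazza [7] on second-order phase transitions, which corresponds to the order $\tau^{3/4}$ for a Euclidean potential with two isolated zeros. Heeren, Rumpf and Wirth [12] used fast winding along a closed geodesic to show that splines without prescribed velocities need not exist, and our run-ups use the same idea. We are not aware of earlier work determining the growth of the action in terms of the geodesic flow.

Our results, which concern the minimal action $E(\tau)$, are the following.

1. If either endpoint lies in a compact component of $\{V=0\}$ containing no complete geodesic, then $E\asymp\tau^{3/4}$ (Theorem 3.2).
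2. On closed negatively curved manifolds, $E\asymp\tau^{2/3}$ in all other cases. We compute $\lim\tau^{-2/3}E$ when $\{V=0\}$ has finitely many components, and the limiting speed profile of minimizers when it has two (Theorem 4.3).
3. On compact symmetric spaces, $E\asymp\tau^{3/4}$ even when there are complete geodesics on both sides (Theorem 5.2 and Corollary 1). For an asymmetric rigid body crossing a belt, we decide exactly which exponent holds (Theorem 5.3).
4. For the potential of [10], every exponent in $[2/3,3/4]$ occurs on smooth two-tori arbitrarily close to a flat one (Theorem 6.1). The exponent $5/7$ occurs for a locally homogeneous metric (Theorem 6.2).

## 2 Preliminaries on Riemannian Geometry

Throughout, $Q$ is a smooth, complete, connected Riemannian manifold of dimension $m$. Its unit tangent bundle $SQ$ carries the Sasaki metric and the geodesic flow $\varphi_s$. The geodesic with initial velocity $u$ is $\gamma_u$. A *complete geodesic* is a unit-speed geodesic defined on $\mathbb R$. We write $A\asymp B$ if $A/B$ stays between two positive constants in the limit under consideration. Constants $c,C>0$ do not depend on $\tau$.

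For a curve $q$ of class $H^2$, put $v=\|\dot q\|$, $a=\frac{D}{dt}\dot q$ and $ds=v\,dt$. Then $|\dot v|\le\|a\|$. Where $v>0$ we have $\|a\|^2=\dot v^2+v^4\kappa^2$, with $\kappa$ the geodesic curvature. Hence

$$|v(t)-v(t')|\le |t-t'|^{1/2}\|a\|_{L^2},\qquad \int\kappa^2ds\le(\inf v)^{-3}\|a\|_{L^2}^2. \tag{1}$$

The *occupation measure* of $q$ on an interval is the image under $q$ of normalized Lebesgue measure.

**Lemma 2.1.** *Let $q_n$ be $H^2$ curves on a compact interval containing $0$. If $\dot q_n(0)\to u$ in $TQ$ and $\|a_n\|_{L^2}\to0$, then $q_n\to\gamma_u$ in $C^1$.*

*Proof:* The curve $\dot q_n$ solves the geodesic equation on $TQ$ with a forcing term that tends to zero in $L^1$. Apply Gronwall's inequality on a compact neighborhood of the limiting orbit segment. $\square$

We also need three standard facts about a complete simply connected manifold of sectional curvature at most $-b^2<0$ (see [3, 13]).

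- Distinct points at infinity are joined by a geodesic. Rays at bounded distance from each other converge exponentially, after a shift of parameter.
- The nearest-point projection onto a complete geodesic is $1$-Lipschitz.
- The distance $r$ to a complete geodesic satisfies $\operatorname{Hess}r\ge b\tanh(br)(g-dr^2)$ where $r>0$.

The last inequality gives

$$\operatorname{Hess}\sinh(br)\ge b^2\sinh(br)\,g\qquad\text{where } r>0. \tag{2}$$

## 3 Variational Obstacle Crossing Problem

Fix $T>0$, $\xi\in T_{p_0}Q$ and $\eta\in T_{p_T}Q$. Let $\Omega$ be the set of $H^2$ curves $q:[0,T]\to Q$ with $\dot q(0)=\xi$ and $\dot q(T)=\eta$. Define

$$J_\tau(q)=\frac12\int_0^T\big(\|a\|^2+\tau V(q)\big)dt,\qquad E(\tau)=\inf_\Omega J_\tau .$$

By the *cost* of an arc we mean $\int(\|a\|^2+\tau V)dt$, without the factor $\frac12$. Writing $Z=V^{-1}(0)$, we always assume:

**(A1)** $V\ge0$ has compact support, $\sqrt V$ is Lipschitz, and $V\le C_N\,d(\cdot,Z)^N$ for every $N\in\mathbb N$.

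**(A2)** $p_0,p_T\notin\operatorname{supp}V$, and for some $\delta>0$ every path from $p_0$ to $p_T$ meets $\{V\ge2\delta\}$.

The infimum is attained by [10, Theorem 4.2], whose proof uses only that $V$ is continuous and non-negative.

**Obstacle crossing problem:** Determine the behavior of $E(\tau)$ and of the minimizers as $\tau\to\infty$.

**Remark 1.** Fix $k\in\mathbb N$. Let $\phi(r)=\exp\big(1-\frac1{1-r^{2k}}\big)$ for $0\le r<1$, and $\phi(r)=0$ for $r\geq 1$. The potentials of [10] are $\tau V$, where

$$V=\phi\big(d(P,\cdot)/D\big) \tag{3}$$

for a bounded obstacle $P$, together with finite sums of these. They satisfy (A1). For (3), the second part of (A2) says that every path from $p_0$ to $p_T$ comes within a fixed distance $r<D$ of $P$.

The connected components of $Z$ are called *chambers*, and $Z_0,Z_T$ are the chambers of $p_0,p_T$. The *trapped set* is the closed invariant set

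$$K=\{u\in SQ:\gamma_u(\mathbb R)\subset Z\}.$$

Let $O$ be the component of the open set $\{V<\delta\}$ containing $p_0$. Then $Z\cap O$ and $Z\setminus O$ are disjoint closed sets, and $p_T\notin O$ by (A2). Thus $Z_0\neq Z_T$, and we may fix a continuous function $F:Q\to[0,1]$ with

$$F(Z)=\{0,1\},\qquad F(p_0)=0,\qquad F(p_T)=1. \tag{4}$$

We will use two elementary maneuvers. First, for small $\epsilon$ the curve $\gamma_\xi(t(1-t/\epsilon)^2)$, $0\le t\le\epsilon$, stays in $Z$ and ends at rest at $p_0$. Its cost does not depend on $\tau$, the same can be done at $p_T$, and resting in $Z$ is free. For upper bounds it therefore suffices to move from rest at $p_0$ to rest at $p_T$ within a time $T'<T$. Second, a geodesic segment of length $\ell$ can be traversed from rest to rest in time $h$ with $\int\|a\|^2dt=12\ell^2/h^3$, by making arclength a cubic polynomial in time.

**Proposition 1.** *For large $\tau$, we have $c\,\tau^{2/3}\le E(\tau)\le C\tau^{3/4}$.*

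*Proof:* For the upper bound, traverse a geodesic from $p_0$ to $p_T$ in time $\tau^{-1/4}$. The lower bound follows the argument of [11, Proposition 2]. By (A2) and uniform continuity, $\int V\,ds\ge c$ along every $q\in\Omega$. If $q$ has cost $e$, then $v\le\|\xi\|+\sqrt{eT}$ by (1). Hence $e\ge c\tau/(\|\xi\|+\sqrt{eT})$. $\square$

We call $q_n\in\Omega$ a *cheap sequence* if, for some $\tau_n\to\infty$, the costs $e_n=2J_{\tau_n}(q_n)$ are $o(\tau_n^{3/4})$. If no cheap sequence exists, then $E\asymp\tau^{3/4}$. Given a cheap sequence, set $\bar q_n(t)=q_n(\tau_n^{-1/4}t)$ for $0\le t\le T_n=\tau_n^{1/4}T$. The initial and final speeds of $\bar q_n$ tend to zero, and

$$\epsilon_n:=\int_0^{T_n}\big(\|\bar a_n\|^2+V(\bar q_n)\big)dt=\tau_n^{-3/4}e_n\to0. \tag{5}$$

A time is *slow* if $v_n\le\tau_n^{1/4}$ there or, after rescaling, if $\bar v_n\le1$.

**Lemma 3.1.** *For a cheap sequence, the following hold.*

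*(a) $V(\bar q_n(t))\to0$ uniformly over slow times $t$.*

*(b) If $\bar v_n(t_n)=1$ and $\dot{\bar q}_n(t_n)\to u$, then $u\in K$.*

*Proof:* If (a) fails, then along a subsequence there are slow times at which the velocities converge to a vector $u$ based at a point where $V>0$. Apply Lemma 2.1 on a unit interval to the right or left of these times. By (5), $V$ vanishes along the limiting, possibly constant, geodesic. This is a contradiction.

In (b), the first inequality in (1) gives $t_n\to\infty$ and $T_n-t_n\to\infty$. Thus $\bar q_n(t_n+\cdot)\to\gamma_u$ on every compact interval, and $V\circ\gamma_u=0$ by (5). $\square$

**Theorem 3.2.** *If $Z_0$ or $Z_T$ is compact and contains no complete geodesic, then $E\asymp\tau^{3/4}$.*

*Proof:* By time reversal, assume the hypothesis holds for $Z_0$. Suppose that a cheap sequence exists. By (A2) and Lemma 3.1(a), for large $n$ there is a first time $t_n$ with $\bar v_n=1$. Stop the arc $\bar q_n|_{[0,t_n]}$ if it reaches distance $1$ from $Z_0$.

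By Lemma 3.1(a), every Hausdorff limit of the stopped arcs is a connected subset of $Z$ containing $p_0$, and so lies in $Z_0$. Hence no stopping occurs for large $n$, and $d(\bar q_n(t_n),Z_0)\to0$. Lemma 3.1(b) now yields a complete geodesic in $Z_0$, a contradiction. $\square$

**Remark 2.** In $\mathbb R^m$ with $m\ge2$, only one chamber is unbounded, so the exponent is always $3/4$. The hypothesis of Theorem 3.2 is a one-chamber version of the geometric control condition for damped waves [18].

## 4 Crossing Along Geodesics

From now on $Q$ is closed, that is, compact without boundary.

### 4.1 Transits

A *transit* from a chamber $A$ to a different chamber $B$ is a complete geodesic $\gamma$ such that $d(\gamma(s),A)$ decays exponentially as $s\to-\infty$ and $d(\gamma(s),B)$ decays exponentially as $s\to+\infty$. The integral of $V$ along a transit is finite. It is also positive, since otherwise a single chamber would meet both $A$ and $B$. Define

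$$X(A,B)=\inf_\gamma\int_{\mathbb R}V(\gamma(s))\,ds,\qquad \rho=\inf\sum_{j=1}^l\sqrt{X(A_{j-1},A_j)}.$$

The first infimum is over transits from $A$ to $B$, with $\inf\emptyset=\infty$. The second is over finite sequences of distinct chambers with $A_0=Z_0$ and $A_l=Z_T$. The quantity $X$ is analogous to Mañé's action potential [16].

**Lemma 4.1.** *Fix a chamber $A$ and $h>0$. Any two points within distance $1/\tau$ of $A$ can be joined from rest to rest, in time $h$, at cost $O(\tau^{1/3})$.*

*Proof:* Let $N=12m$ and $r=\tau^{-1/N}$. A maximal $r$-separated subset of $A$ has $O(r^{-m})$ points. Since $A$ is connected, the two given points are joined by a broken geodesic through this subset with $O(r^{-m})$ segments, each of length at most $2r$. It stays within $2r$ of $A$. Traverse the segments from rest to rest in equal times. By (A1), the cost is at most $Cr^{-4m}+C\tau r^N=O(\tau^{1/3})$. $\square$

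**Proposition 2.** *On every closed manifold,*

$$\limsup_{\tau\to\infty}\tau^{-2/3}E(\tau)\le\tfrac32\,T^{-1/3}\rho^{4/3}.$$

*In particular, $E\asymp\tau^{2/3}$ if there is a transit from $Z_0$ to $Z_T$.*

*Proof:* Let $\gamma$ be a transit with $\int V(\gamma)\,ds=X$, and let $h,U>0$. Follow $\gamma(s(t))$ for $|t|\le h/2$, where $s(0)=0$ and

$$\dot s=U\tau^{1/3}(1-2|t|/h).$$

This arc runs from rest at $\gamma(-L)$ to rest at $\gamma(L)$, where $L=U\tau^{1/3}h/4$. Its cost is

$$\tau^{2/3}\left(\frac{4U^2}h+\frac1U\int_{-L}^L\frac{V(\gamma(s))}{\sqrt{1-|s|/L}}\,ds\right).$$

The integral tends to $X$, by dominated convergence on $|s|\le L/2$ and exponential decay on the rest. We choose $U$ according to

$$\min_{U>0}\left(\frac{4U^2}h+\frac XU\right)=3X^{2/3}h^{-1/3},\quad\text{attained only at }U=\tfrac12(Xh)^{1/3}. \tag{6}$$

Now take transits along a chain $A_0,\dots,A_l$, with integrals $X_j$, and let $T'<T$. Give the $j$th transit the time $h_j=T'\sqrt{X_j}/\sum_i\sqrt{X_i}$. The ends of these arcs lie within $1/\tau$ of their chambers for large $\tau$. Lemma 4.1 therefore connects them to each other, and to $p_0$ and $p_T$, in total time $(T-T')/2$. The resulting cost is

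$$(3+o(1))\,\tau^{2/3}\,T'^{-1/3}\Big(\sum_j\sqrt{X_j}\Big)^{4/3}.$$

Let $T'\to T$ and take the infimum. $\square$

### 4.2 Negatively Curved Manifolds

For the matching lower bound we must replace a nearly geodesic arc of unbounded length by a transit. Uniform closeness does not control $\int V\,ds$ on such arcs, so we prove an $L^2$ form of the classical shadowing property.

**Lemma 4.2.** *Let $Q$ have negative sectional curvature. Let $c_n:[0,L_n]\to Q$ be unit-speed $H^2$ curves with $\int\kappa_n^2\,ds\to0$. Suppose that $\dot c_n(0)\to u_-$ and $\dot c_n(L_n)\to u_+$, where $u_-,u_+\in K$ are based in different chambers $A,B$. Then*

$$\liminf_{n\to\infty}\int V(c_n)\,ds\ge X(A,B).$$

*Proof:* Attach to the start of $c_n$ the ray $\gamma_{u_-}|_{(-\infty,-1]}$, followed by a connecting arc that converges in $C^2$ to $\gamma_{u_-}|_{[-1,0]}$. Do the same at the other end. This gives a unit-speed $H^2_{\rm loc}$ curve on $\mathbb R$ and changes $\int\kappa^2ds$ and $\int V\,ds$ by $o(1)$. Let $c$ be a lift of it to the universal cover, whose curvature is at most $-b^2$. Put $\epsilon=\|\kappa\|_{L^2(\mathbb R)}$, which tends to zero with $n$.

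Let $\gamma_j$ be a complete geodesic through $c(-j)$ and $c(j)$. On $[-j,j]$, set $y(s)=\sinh\big(b\,d(c(s),\gamma_j)\big)$. This function is Lipschitz and vanishes at both ends. Where it is positive, (2) gives

$$y''\ge b^2y-b(1+y)\kappa .$$

Multiply by $y$ and integrate by parts on each component of $\{y>0\}$. With $S^2=\int(y'^2+b^2y^2)\,ds$, we have $\|y\|_{L^2}\le S/b$ and $\|y\|_\infty\le S/\sqrt b$. Therefore

$$S^2\le b\int(1+y)\,y\kappa\,ds\le\epsilon S\,(1+S/\sqrt b).$$

Once $\epsilon\le\sqrt b/2$, this gives $S\le2\epsilon$. In particular, all the $\gamma_j$ pass near $c(0)$, so a subsequence converges to a complete geodesic $\gamma$. By Fatou's lemma, $r(s)=d(c(s),\gamma)$ satisfies

$$\|r\|_{L^2(\mathbb R)}+\|r\|_\infty\le C\epsilon .$$

Let $\gamma(\sigma(s))$ be the projection of $c(s)$ onto $\gamma$, so that $|\sigma'|\le1$. For large $n$ we have $r\le1/4$. By Lemma 2.1 and compactness of $Q$, we also have $d(c(s),c(s+2))\ge3/2$ for all $s$. Thus $|\sigma(s+2)-\sigma(s)|\ge1$, and by continuity this difference has constant sign. After orienting $\gamma$ suitably, $\sigma(s)\to\pm\infty$ as $s\to\pm\infty$.

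The two ends of $\gamma$ are at bounded distance from the geodesic tails of $c$, and hence converge to them exponentially. So $\gamma$ projects to a transit from $A$ to $B$. Since $\sigma$ is onto and $1$-Lipschitz,

$$\sqrt{X(A,B)}\le\big\|\sqrt V\circ\gamma\circ\sigma\big\|_{L^2}\le\big\|\sqrt V\circ c\big\|_{L^2}+\operatorname{Lip}(\sqrt V)\,\|r\|_{L^2}.$$

The last term tends to zero. $\square$

**Theorem 4.3.** *Let $Q$ be closed, with $m\geq 2$ and negative sectional curvature. If $Z_0$ or $Z_T$ contains no complete geodesic, then $E\asymp\tau^{3/4}$. Otherwise $E\asymp\tau^{2/3}$, and the following hold.*

*(a) If there are finitely many chambers, then*

$$\lim_{\tau\to\infty}\tau^{-2/3}E(\tau)=\tfrac32\,T^{-1/3}\rho^{4/3}.$$

*(b) If there are two chambers and $X=X(Z_0,Z_T)$, then any minimizers $q_\tau$ satisfy*

$$\tau^{-1/3}\|\dot q_\tau(t)\|\to(X/T^2)^{1/3}\min\{t,T-t\}$$

*uniformly on $[0,T]$. Moreover, for each $\epsilon>0$, the times at which $V(q_\tau)\ge\epsilon$ converge to $T/2$.*

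*Proof:* The first claim is Theorem 3.2. If both chambers contain complete geodesics, lift them to $\gamma_0$ and $\gamma_T$ in the universal cover. Reversing one if necessary, we have $\gamma_0(-\infty)\ne\gamma_T(+\infty)$. The geodesic joining these two points projects to a transit, so Proposition 2 gives $E\asymp\tau^{2/3}$.

(a) Let $q_n$ be minimizers for $\tau_n\to\infty$. Their costs $e_n$ are $O(\tau_n^{2/3})$, so the sequence is cheap. It suffices to prove the lower bound along a subsequence. The chambers are at positive distance from each other. By Lemma 3.1(a), for large $n$ we may label each slow time by the nearest chamber, and the label is locally constant on the compact set of slow times.

Set $A_0=Z_0$. As long as $A_{j-1}\ne Z_T$, let $t_j^-$ be the last slow time labeled $A_{j-1}$, let $t_j^+$ be the next slow time, and let $A_j$ be its label. This produces distinct chambers $A_0,\dots,A_l=Z_T$ and disjoint intervals $(t_j^-,t_j^+)$. The speed exceeds $\tau_n^{1/4}$ on these intervals and equals $\tau_n^{1/4}$ at their ends.

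Pass to a subsequence along which the chain is fixed and the unit tangent vectors at $t_j^\pm$ converge. Their limits lie in $K$ by Lemma 3.1(b). By (1), $\int\kappa^2ds\le\tau_n^{-3/4}e_n\to0$ on each interval. Lemma 4.2 then gives

$$\int_{t_j^-}^{t_j^+}V(q_n)\,v_n\,dt\ge X_j-o(1),\qquad X_j:=X(A_{j-1},A_j). \tag{7}$$

Here $X_j>0$, because every transit crosses a fixed shell around $A_{j-1}$ on which $V$ has a positive lower bound.

Let $h_j=t_j^+-t_j^-$, and let $\tau_n^{1/3}U_j$ be the maximal speed on the $j$th interval. By the Cauchy–Schwarz inequality and (7), the cost of this interval is at least

$$\tau_n^{2/3}\left(\frac{4(U_j-\tau_n^{-1/12})^2}{h_j}+\frac{X_j-o(1)}{U_j}\right).$$

The second term shows that $U_j$ is bounded away from zero. By (6) and Hölder's inequality,

$$\tau_n^{-2/3}e_n\ge(3-o(1))\sum_jX_j^{2/3}h_j^{-1/3}\ge(3-o(1))\,T^{-1/3}\Big(\sum_j\sqrt{X_j}\Big)^{4/3}.$$

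Together with Proposition 2, this proves (a).

(b) The functions $u_n=\tau_n^{-1/3}v_n$ are bounded in $H^1$, and the measures $\mu_n=\tau_n^{1/3}V(q_n)\,dt$ have bounded mass. Along a subsequence, $u_n\to u$ uniformly and weakly in $H^1$, and $\mu_n\to\mu$ weakly. We have $u(0)=u(T)=0$. By (a) and (7),

$$\int_0^T\dot u^2dt+\mu([0,T])\le3X^{2/3}T^{-1/3},\qquad\int u\,d\mu\ge X.$$

With $U=\max u$, the two terms on the left of the first inequality are at least $4U^2/T$ and $X/U$. By (6), equality holds throughout. This forces $u$ to be the stated function and $\mu$ to be concentrated at its maximum point $T/2$.

Finally, $v_n=O(\tau_n^{1/3})$. If $V(q_n(t_n))\ge\epsilon$, then an interval of length $O(\tau_n^{-1/3})$ about $t_n$ has $\mu_n$-mass bounded below. Hence $t_n\to T/2$. $\square$

**Remark 3.** Part (b) applies to (3) when $P$ is a separating simple closed geodesic on a closed hyperbolic surface and $D$ is small. To leading order, the minimizer accelerates uniformly in its own chamber for half of the available time, crosses, and then brakes uniformly. This holds whatever the boundary velocities are.

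## 5 Symmetric Spaces and the Rigid Body

### 5.1 Quasi-Periodic Geodesic Flows

Trapped geodesics on both sides do not in general lower the exponent. The obstruction comes from the following variant of the Kronecker–Weyl theorem on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$.

**Lemma 5.1.** *Every weak limit of the occupation measures of curves $t\mapsto\theta_n+t\omega_n$, $0\le t\le1$, in $\mathbb T^d$ has connected support.*

*Proof:* Along a subsequence, $\theta_n\to\theta$ and $j\cdot\omega_n$ converges in $[-\infty,\infty]$ for each $j\in\mathbb Z^d$. The $j$ with finite limit form a subgroup $\Lambda$, on which the limit equals $j\cdot\omega$ for some $\omega\in\mathbb R^d$. Since $\mathbb Z^d/\Lambda$ is torsion-free, the annihilator $H$ of $\Lambda$ is a connected subtorus.

The Fourier coefficient $\int_0^1e^{ij\cdot(\theta_n+t\omega_n)}dt$ tends to $\int_0^1e^{ij\cdot(\theta+t\omega)}dt$ if $j\in\Lambda$, and to zero otherwise. So the limit is the convolution of Haar measure on $H$ with the occupation measure of $\theta+t\omega$. Its support $\theta+[0,1]\omega+H$ is connected. $\square$

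**Theorem 5.2.** *Suppose that $K$ has an open flow-invariant neighborhood $\mathcal N\subset SQ$ with the following properties.*

*(i) Along every $\gamma_u$ with $u\in\mathcal N$, Jacobi fields with $Y(0)=0$ satisfy*
$$\|Y(s)\|+\|Y'(s)\|\le C(1+|s|)\|Y'(0)\|.$$

*(ii) Every $\gamma_u$ with $u\in\mathcal N$ has the form $\Psi(s\omega)$, where $\omega\in\mathbb R^d$ and $\Psi:\mathbb T^d\to Q$ is $C$-Lipschitz.*

*Here $C$ and $d$ are independent of $u$. Then $E\asymp\tau^{3/4}$.*

*Proof:* Suppose that a cheap sequence exists. By Lemma 2.1, $\bar q_n$ converges to $p_0$ on its first unit interval and to $p_T$ on its last. By (4) and continuity, there are unit intervals $I_n$ with $\int_{I_n}F(\bar q_n)\,dt=1/2$.

Along a subsequence, the occupation measures on $I_n$ converge to a measure $\mu$. By (5), $\mu$ is supported in $Z$. Since $\int F\,d\mu=1/2$, its support is disconnected. We show that it is also connected.

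By (1), the speed varies by $o(1)$ on $I_n$. If it is bounded along a subsequence, then $\mu$ is the occupation measure of a geodesic segment by Lemma 2.1, and we are done. So assume that the speed, and hence the length $L_n$ of $\bar q_n|_{I_n}$, tends to infinity.

On $I_n$ we then have $\int\kappa^2ds\le\epsilon_n$ and $\int V\,ds\le2L_n\epsilon_n$. Choose $R_n\to\infty$ with $2R_n\le L_n$ and $R_n\epsilon_n\to0$. Some subarc of length $2R_n$ has $\int V\,ds\le8R_n\epsilon_n$. Let $t_n$ be the time of its midpoint. By Lemma 2.1, applied in arclength, the unit tangent vectors at $t_n$ accumulate only in $K$.

For $t,t'\in I_n$, put

$$\Gamma(t,t')=\exp_{\bar q_n(t)}\big((t'-t)\,\dot{\bar q}_n(t)\big).$$

For almost every $t$, the field $Y=\partial_t\Gamma$ is the Jacobi field along $\Gamma(t,\cdot)$ with $Y=0$ and $D_{t'}Y=\bar a_n(t)$ at $t'=t$. If the unit tangent vector at time $t$ lies in $\mathcal N$, then (i), rescaled to speed $v=\bar v_n(t)\ge1$, gives

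$$\|Y\|+v^{-1}\|D_{t'}Y\|\le C\,\frac{1+v|t'-t|}{v}\,\|\bar a_n(t)\|\le2C\|\bar a_n(t)\|. \tag{8}$$

The unit vector $w(t)=\partial_{t'}\Gamma(t,t_n)/\bar v_n(t)$ lies on the same orbit as the unit tangent vector at time $t$. Hence, while $w(t)\in\mathcal N$, estimate (8) holds and $w$ has speed at most $2C\|\bar a_n\|$ in $SQ$. The integral of this bound is at most $2C\sqrt{\epsilon_n}$, and $w(t_n)$ approaches the compact set $K\subset\mathcal N$. For large $n$, therefore, $w$ remains in $\mathcal N$ throughout $I_n$.

Integrating (8) in $t$ from $t_n$ to $t'$ now gives

$$d\big(\bar q_n(t'),\Gamma(t_n,t')\big)\le2C\sqrt{\epsilon_n}\qquad(t'\in I_n).$$

By (ii), $\mu$ is thus a limit of occupation measures of curves $\Psi_n(\theta_n+t\omega_n)$. Along a subsequence $\Psi_n\to\Psi$ uniformly, and $\mu$ is the image under $\Psi$ of a measure as in Lemma 5.1. Its support is connected, a contradiction. $\square$

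**Corollary 1.** *On a compact symmetric space, $E\asymp\tau^{3/4}$ for all potentials and boundary data satisfying (A1) and (A2). This includes round spheres, flat tori, and compact Lie groups with bi-invariant metrics.*

*Proof:* Take $\mathcal N=SQ$. The curvature tensor is parallel and the sectional curvature is non-negative [14]. In a parallel frame the Jacobi equation is $Y''+AY=0$ with $A$ constant and positive semidefinite, which gives (i).

Every geodesic is an orbit of a one-parameter subgroup of the compact identity component of the isometry group. Such a subgroup is conjugate into a fixed maximal torus $\mathbb T^d$. So (ii) holds with the maps $\Psi(\theta)=\sigma\theta\sigma^{-1}\cdot p$, where $\sigma$ is an isometry and $p\in Q$. $\square$

### 5.2 The Asymmetric Rigid Body

Let $Q=SO(3)$ carry the left-invariant kinetic energy metric of a body with principal axes $e_1,e_2,e_3$ and moments of inertia $I_1<I_2<I_3$. Geodesics are free motions. The quantity $\|a\|^2$ is the sum of the squared torque components, weighted by $1/I_i$.

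We recall the solution of Euler's equations [15, §37]. Let $M$ be the body angular momentum of a unit-speed geodesic $R(s)$. Both $RM$ and $\ell=|M|^2\in[I_1,I_3]$ are constant. If $\ell=I_2$, then either the motion is a steady rotation about $e_2$, or $M/|M|$ runs from one of $\pm e_2$ to the other, converging exponentially at both ends. This flip underlies the tennis racket effect [2]. If $\ell>I_2$, then $M$ has the period

$$\Pi=4\mathbf K(k)\sqrt{\frac{I_1I_2I_3}{(I_3-I_2)(\ell-I_1)}},\qquad k^2=\frac{(I_2-I_1)(I_3-\ell)}{(I_3-I_2)(\ell-I_1)},$$

where $\mathbf K$ is the complete elliptic integral of the first kind. For $\ell<I_2$, interchange the indices $1$ and $3$. In particular, $\Pi$ is a smooth positive function on $\{\ell\ne I_2\}\subset SQ$.

**Theorem 5.3.** *(a) If no steady rotation about the intermediate axis stays in $Z$, then $E\asymp\tau^{3/4}$.*

*(b) Let $z$ be a unit vector fixed in the body, $\nu$ a unit vector fixed in space, and $0<\beta<1$. Put $f(R)=\langle Rz,\nu\rangle$ and $V=\phi(|f|/\beta)$. If $f(p_0)>\beta$ and $f(p_T)<-\beta$, then*

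$$E\asymp\begin{cases}\tau^{2/3}&\text{if }|\langle z,e_2\rangle|\ge\beta,\\ \tau^{3/4}&\text{if }|\langle z,e_2\rangle|<\beta.\end{cases}$$

*Proof:* (a) Every orbit with $\ell=I_2$ has a steady rotation about $e_2$ in its closure. Since $K$ is compact and invariant, it lies in $\mathcal N=\{|\ell-I_2|>\epsilon\}$ for some $\epsilon>0$.

By left invariance, $R(s+\Pi)=\sigma R(s)$, where $\sigma=R(\Pi)R(0)^{-1}$ depends smoothly on the initial vector $u$. For every integer $j$ we then have

$$\varphi_s(u)=\sigma(u)^j\cdot\varphi_{s-j\Pi(u)}(u).$$

Differentiate in $u$, with $j$ fixed so that $|s-j\Pi|\le\Pi$ at the given point. On the compact set $\overline{\mathcal N}$, the derivatives of the orthogonal matrix $\sigma^j$ and of $j\Pi$ are $O(|j|)$. Hence $\|d\varphi_s\|\le C(1+|s|)$ there. This gives (i) for normal Jacobi fields, and tangential ones are linear.

For (ii), write $\sigma=\exp(\alpha B)$, where $B$ generates the rotations about a unit axis and $0\le\alpha\le\pi$. The map $S(x)=\exp(-x\alpha B)R(\Pi x)$ is $1$-periodic, with Lipschitz constant bounded on $\mathcal N$. Put $\Psi(\theta_1,\theta_2)=\exp(\theta_1B)S(\theta_2/2\pi)$. Then $R(s)=\Psi(s\alpha/\Pi,2\pi s/\Pi)$, and Theorem 5.2 applies.

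(b) Assumptions (A1) and (A2) hold, and the chambers are $\{f\ge\beta\}$ and $\{f\le-\beta\}$. Take a flipping motion whose spatial angular momentum points along $\nu$. Along it, $f=\langle z,M\rangle/|M|$ converges exponentially to the two values $\pm\langle z,e_2\rangle$ at its two ends. Suppose $|\langle z,e_2\rangle|\ge\beta$. Since $\pm\beta$ are regular values of $f$, this motion or its reverse is a transit from $Z_0$ to $Z_T$, and Proposition 2 applies.

Along a steady rotation about $e_2$, the mean of $f$ is $\langle z,e_2\rangle\langle Re_2,\nu\rangle$. If $|\langle z,e_2\rangle|<\beta$, this mean lies in $(-\beta,\beta)$. The rotation then leaves $Z$, and (a) applies. $\square$

## 6 Intermediate Exponents

For damped waves, intermediate decay rates depend on the behavior of the damping near trapped geodesics [1]. This suggests looking for intermediate exponents where trapped geodesics border the obstacle.

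In both examples below, there is a Riemannian submersion $x:Q\to\mathbb R/8\mathbb Z$ with connected fibers. We use (3) with $P=\{x=\pm2\}$ and $D=1$. Then $V$ is a fixed, smooth, even, $4$-periodic function of $x$. The chambers are $\{|x|\le1\}$ and $\{|x-4|\le1\}$, and we place $p_0$ and $p_T$ in their respective interiors.

### 6.1 Nearly Flat Tori

Let $f:\mathbb R\to[0,1]$ be smooth, even, $4$-periodic, zero on $[0,1]$ and nondecreasing on $[0,2]$. On $\mathbb R/8\mathbb Z\times\mathbb R/\mathbb Z$, consider the metric $dx^2+(1+f(x)^2)\,dy^2$. Define

$$G(\epsilon)=\int_1^2\frac{V(x)}{f(x)+\epsilon}\,dx,\qquad\Theta(U)=\frac{U^3}{G(U^{-1/3})}.$$

Since $\epsilon G(\epsilon)$ is nondecreasing, so is $U^{-8/3}\Theta(U)$. Thus $\Theta$ is an increasing bijection of $(0,\infty)$.

**Proposition 3.** *Let $U=\Theta^{-1}(\tau)$. Then $E(\tau)\asymp U^2$.*

*Proof:* In the orthonormal coordinate frame, the velocity has components $p=\dot x$ and $w=\sqrt{1+f^2}\,\dot y$. Let $a_1,a_2$ be the components of the acceleration, and put

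$$H=p^2-f^2w^2=v^2-\langle\dot q,\partial_y\rangle^2.$$

Because $\partial_y$ is a Killing field,

$$\dot H=2pa_1-2f^2wa_2. \tag{9}$$

*Upper bound.* Accelerate along the circle $x=0$ to $w=U$ in time $T/4$, at cost $O(U^2)$. Then apply the constant acceleration $\ddot x=U^{4/3}/2$ until $x=1$. This takes time $2U^{-2/3}$, costs $U^2/2$, and ends with $p=U^{2/3}$.

Continue along a geodesic until $x=3$. With $\epsilon=U^{-1/3}$, conservation of $H$ and of $\langle\dot q,\partial_y\rangle$ gives

$$p^2=U^2\Big(\epsilon^2+\frac{f^2}{1+f^2}\Big)\ge\frac{U^2}4(f+\epsilon)^2.$$

The crossing takes time at most $2U^{-2/3}$ and costs at most $4\tau G(\epsilon)/U=4U^2$. Brake symmetrically, and connect to the endpoints inside the flat chambers at bounded cost.

*Lower bound.* Let $q\in\Omega$ have cost $e$. By Proposition 1 we may assume $e\ge1$, so that $v\le C\sqrt e$. Lift $x$ to $\mathbb R$ with $|x(0)|<1$, and work up to the first time $t^*$ at which $|x|=2$. Put

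$$\hat x(t)=\max_{[0,t]}|x|,\qquad\hat p(t)=\max_{[0,t]}|p|.$$

Where $H>0$ we have $|fw|<|p|$, so (9) gives $|\dot H|\le3|p|\,\|a\|$. On each component of $\{H>0\}$ the function $x$ is monotone, and hence $\int|p|\,dt\le4$ there. Integrating from the start of a component and using the Cauchy–Schwarz inequality, we find $H\le\|\xi\|^2+6\sqrt{\hat p(t)e}$ on $[0,t]$. Therefore

$$\hat p^2\le Cf(\hat x)^2e+\|\xi\|^2+6\sqrt{\hat p\,e},$$

which implies $\hat p\le C\sqrt e\,\big(f(\hat x)+e^{-1/6}\big)$.

The derivative of $\hat x$ is at most $\hat p$, and it vanishes where $|x|<\hat x$. Consequently,

$$e\ge\tau\int_0^{t^*}V(x)\,dt\ge\frac{c\tau}{\sqrt e}\int_0^{t^*}\frac{V(\hat x)}{f(\hat x)+e^{-1/6}}\,\frac{d\hat x}{dt}\,dt=\frac{c\tau}{\sqrt e}\,G(e^{-1/6}).$$

This says that $\Theta(\sqrt e)\ge c\,\Theta(U)$. Since $U^{-8/3}\Theta(U)$ is nondecreasing, it follows that $\sqrt e\ge\min\{1,c^{3/8}\}\,U$. $\square$

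**Theorem 6.1.** *For every $\alpha\in[2/3,3/4]$ there are smooth metrics on the two-torus, arbitrarily close to the flat metric in the $C^\infty$ topology, for which the potential above gives $E\asymp\tau^\alpha$.*

*Proof:* For $\alpha=3/4$, take $f=0$. Otherwise let $W(x)=\int_1^xV$ and $\mu>0$. As $x\downarrow1$, the formula for $\phi$ gives $|V^{(j)}|\le C_j(x-1)^{-2j}V$. The case $j=1$ implies $W\ge c(x-1)^2V$. Hence $|(W^\mu)^{(j)}|\le C_j(x-1)^{-2j}W^\mu\to0$, so $W^\mu$ extends smoothly by zero to $x\le1$.

Choose $f$ as above, equal to a positive multiple of $W^\mu$ on $[1,3/2]$ and constant near $2$. Multiplying $f$ by a small constant makes the metric as close to flat as desired. Substituting $W$ for $x$, we find that as $\epsilon\to0$,

$$G(\epsilon)\asymp\int_0^{W(3/2)}\frac{dW}{W^\mu+\epsilon}\asymp\begin{cases}1&\text{if }\mu<1,\\ \epsilon^{1/\mu-1}&\text{if }\mu>1.\end{cases}$$

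Proposition 3 gives the exponent $2/3$ for $\mu<1$ and $6\mu/(8\mu+1)$ for $\mu>1$. The latter takes every value in $(2/3,3/4)$. $\square$

### 6.2 A Heisenberg Nilmanifold

Give $\mathbb R^3$ the product $(x,y,z)(x',y',z')=(x+x',y+y',z+z'+xy')$ and the left-invariant metric $dx^2+dy^2+(dz-x\,dy)^2$. Let $Q$ be its left quotient by the lattice $8\mathbb Z\times\mathbb Z\times\mathbb Z$. Put $\zeta=\dot x+i\dot y$ and $\lambda=\dot z-x\dot y$. In the orthonormal frame $\partial_x,\ \partial_y+x\partial_z,\ \partial_z$, the acceleration is $(\ddot x+\lambda\dot y,\ \ddot y-\lambda\dot x,\ \dot\lambda)$. Thus

$$\|a\|^2=|\dot\zeta-i\lambda\zeta|^2+\dot\lambda^2. \tag{10}$$

**Theorem 6.2.** *On this manifold, $E\asymp\tau^{5/7}$.*

*Proof:* Put $h=\tau^{-2/7}$ and $U=\tau^{5/14}$, so that $Uh\to\infty$.

*Upper bound.* Accelerate along the geodesic $x=z=0$ to speed $U$ in time $T/4$, at cost $O(U^2)$. Let $\chi:[0,1]\to[0,4]$ be smooth, equal to $0$ near $0$ and to $4$ near $1$. During the next interval of length $h$, prescribe

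$$x=\chi(t/h),\qquad\dot y=\sqrt{U^2-\dot x^2},\qquad\lambda=\frac d{dt}\arccos(\dot x/U).$$

Then $\dot\zeta=i\lambda\zeta$ and $\dot\lambda=O(U^{-1}h^{-3})$. By (10), this interval costs $O(U^{-2}h^{-5}+\tau h)=O(\tau^{5/7})$. Brake along the resulting geodesic in $\{x=4\}$, and connect to the endpoints by Lemma 4.1.

*Lower bound.* Suppose there are curves in $\Omega$ of cost $e=o(\tau^{5/7})$ along a sequence $\tau\to\infty$. As before, $|\zeta|\le C\sqrt e$. On any interval $[t_0,t_0+h]$, (10) gives $|\lambda-\lambda(t_0)|\le\sqrt{eh}$. It follows that

$$\big|\zeta(t)-\zeta(t_0)\exp\big(i\lambda(t_0)(t-t_0)\big)\big|\le\sqrt{eh}+Ceh^{3/2}=o(1/h). \tag{11}$$

By (1), the arcs on $[0,h]$ and $[T-h,T]$ have length $o(1)$. So there is an interval of length $h$ on which $F$ has mean $1/2$. The mean of $V$ on it is at most $e/(\tau h)\to0$. Along a subsequence, the occupation measures of $x$ on these intervals converge to a measure $\mu$ on $\mathbb R/8\mathbb Z$. It is carried by the two chamber arcs and gives each of them mass $1/2$, so its support is disconnected.

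By (11), $\mu$ is also the limit of the occupation measures, modulo $8$, of functions $x_n:[0,1]\to\mathbb R$ with $x_n'=A_n\cos(\omega_nt+\theta_n)$. If $|\omega_n|\to\infty$ along a subsequence, restricting to one period does not change the limit. After rescaling and passing to a subsequence, we may thus assume that $\omega_n\to\omega\in\mathbb R$.

Let $B_n=\|x_n'\|_\infty$. If $B_n$ has a bounded subsequence, then $\mu$ is the occupation measure of a continuous curve, by the Arzelà–Ascoli theorem.

Otherwise $B_n\to\infty$, and a subsequence of $x_n'/B_n$ converges in $C^1$ to a nonzero solution $\psi$ of $\psi''+\omega^2\psi=0$. This function has finitely many zeros in $[0,1]$. Integration by parts away from them shows that $\int_0^1\exp(2\pi ijx_n/8)\,dt\to0$ for every integer $j\ne0$, so $\mu$ is uniform.

In both cases the support of $\mu$ is connected, a contradiction. $\square$

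## 7 Conclusions and Future Work

When an obstacle cannot be avoided, the growth of the minimal action records how the geodesic flow links the two sides. A geodesic that leaves one chamber and settles exponentially into the other gives the exponent $2/3$. The absence of trapped geodesics on one side, or quasi-periodic motion near the trapped set, gives $3/4$. All exponents in between occur, and an arbitrarily small change of a flat metric can produce any of them.

Our criteria do not decide the exponent on every closed manifold. The values $3/4$ for flat tori and $5/7$ for the Heisenberg example suggest a dependence on the step of a nilmanifold, which remains to be worked out. It would also be of interest to find the sharp constants at the scale $\tau^{3/4}$, and to treat hybrid systems in which the run-up may use the reset maps of other guards.
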